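# Biased Sampling on a Budget: A Conservation Law Behind the Phase Transition of Bayesian Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Hacohen, Dekel and Weinshall found that easy examples are the best ones to label at low budgets, and hard examples at high budgets. Their proof treats an infinitesimal bias in a mixture of two independent learners. We prove such a transition for Bayesian classifiers, with no independence assumption and no dependence on dimension. Losses are averaged over the prior, and sample sizes are Poisson.

Suppose that all labels are equally informative a priori, the learner is consistent, and the examples differ in difficulty. Then an explicit finite bias toward easy examples lowers the log loss on average over low budgets and raises it over high budgets. The opposite bias does the reverse. For Gaussian process regression, under the first two assumptions, no fixed reweighting bounded away from zero and infinity gains at one budget without losing at another.

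We also prove a pointwise result for classification error, valid for every prior and for adaptive strategies with bounded weights. Up to an explicit error term, biased sampling only rescales the budget, by the weight it gives to the examples that are currently being learned.

## 1. Introduction

When labels are expensive, a learner can try to save some by choosing which examples to annotate. The usual advice in Active Learning (AL) is to choose hard examples. With few labels this often does worse than random selection, a failure known as the cold start.

Hacohen et al. (2022) proposed that the cold start is one half of a phase transition: easy, typical examples are more useful at first, and hard examples later. They supported this with experiments on deep networks and with a mixture model. In that model two regions of the input space are learned independently, and the sampling bias is infinitesimal. Their sufficient condition for a transition requires the error to decay faster than every power of the budget. They left the location of the transition open.

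Independence is the main obstacle to a general explanation. In a real model, a label in one region changes the predictions everywhere. Nothing obvious prevents hard examples from being the best teachers at all budgets. Later exact analyses allow such interactions in particular linear models (see App. A).

In this paper we replace independence by a symmetry. For a Bayesian learner under log loss, a label at $x$ helps to predict $x'$ exactly as much as a label at $x'$ helps to predict $x$. An example is therefore useful at the rate at which it is itself being learned. If all examples start and end at the same loss, they all have the same total value, and differ only in the budgets at which they deliver it. The symmetry is classical. Our contribution is to derive its consequences for whole learning curves and finite biases.

In Section 2 we obtain an exact balance equation between the learning curves of biased and random sampling. It yields the transition, its location for small biases, and a converse for several families of learners. In Section 3 we turn to classification error, strong biases and adaptive strategies. There we show that the behavior of two independent learners emerges for any prior, once the two regions are learned at well-separated budgets.

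### Summary of Contribution

i. A threshold test for interacting regions: a small bias toward the easy region helps while the loss gap between the regions grows, and hurts while it shrinks (Cor. 1).

ii. A phase transition in log loss, at finite bias, for every balanced Bayesian classifier whose examples differ in difficulty (Thm. 2).

iii. A proof that opposite fixed biases are necessary for balanced Gaussian process regression and related learners (Thm. 3), and an example showing that this converse fails for general priors.

iv. A pointwise rescaling law for the error of any Bayesian classifier under bounded adaptive sampling (Thm. 4).

## 2. Theoretical Analysis

We define the model in §2.1, derive the balance equation in §2.2, and prove the transition in §2.3. In §2.4 we list the learners to which the results apply.

### 2.1 Model Definition

Let $p$ be the data distribution on a measurable space $X$. Write $\langle f,g\rangle=\int fg\,dp$ and $\langle f\rangle=\langle f,1\rangle$. Logarithms are natural.

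An *intensity* is a bounded measurable function $\lambda\ge0$. It describes a training set that contains, on average, $\int_R\lambda\,dp$ examples from each region $R$. A learner is described by its expected loss $h(x;\lambda)$ at $x$ after training with intensity $\lambda$. We assume that $h$ is nonnegative and bounded, and write $h(\lambda)$ for the function $h(\cdot\,;\lambda)$.

**Bayesian classifiers.** Our main example is the following. A target $\theta$ is drawn from an arbitrary prior, such as a prior on the weights of a network. Given $\theta$, labels $Y_x\in[k]$ are drawn independently from $P_\theta(\cdot\mid x)$. The training inputs $S$ form a Poisson process of intensity $\lambda p$, and the learner uses the posterior predictive distribution. Its expected excess log loss is
$$h(x;\lambda)=\mathbb E_S\big[\mathsf H(Y_x\mid Y_S)-\mathsf H(Y_x\mid\theta)\big],\tag{1}$$
where $\mathsf H$ is entropy.

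**Definition 1 (Reciprocal learner).** A learner is *reciprocal* if there is a symmetric kernel $J(x,x';\lambda)$ such that
$$\frac{d}{dt}h(\lambda+t\mu)=-J(\lambda+t\mu)\,\mu,\qquad (J\mu)(x)=\int J(x,x')\mu(x')\,dp(x').$$
We require $J$ to be continuous in $\lambda$ in the supremum norm, and bounded on bounded sets of intensities. A reciprocal learner is *monotone* if $J(x,x';\lambda)\ge0$ always. It is *definite* if $J(\lambda)$ is always positive semidefinite.

Every Bayesian classifier is reciprocal and monotone (Prop. 1).

A *fixed strategy* is a weight function $w$ with $\langle w\rangle=1$, bounded away from $0$ and $\infty$. At budget $m$ it trains with intensity $mw$, so its learning curve is
$$L_w(m)=\langle h(mw)\rangle .$$
Random sampling is $w=1$. We write $h_m$ for the loss function at the constant intensity $m$, and put $H=\sup_x h(x;0)$.

**Definition 2 (Balanced).** A learner is *balanced* if $h(x;0)=H>0$ for all $x$, and $L_w(m)\to0$ as $m\to\infty$ for every fixed strategy $w$.

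For monotone learners it suffices that $L_1(m)\to0$, since $h(mw)\le h_{m\inf w}$. For Bayesian classifiers, the first condition holds with $H=\log k$ when labels are determined by $\theta$ and are uniform a priori. Both conditions are also assumed in the mixture model of Hacohen et al. (2022).

To compare the difficulty of the queries of two strategies, define
$$A_w(m)=\frac1m\int_0^m\langle w,h(uw)\rangle\,du,\qquad \Delta_w(m)=A_w(m)-A_1(m).$$
Here $A_w(m)$ is the mean loss on the strategy's own queries, each measured just before its label arrives. We call $\Delta_w$ the *surplus*. It is positive when the queries are harder than those of random sampling.

### 2.2 Deriving the Balance Equation

**Theorem 1 (Balance equation).** Consider a reciprocal learner and a fixed strategy $w=1+\phi$, and put $w_t=1+t\phi$. For every $m>0$,
$$\boxed{\ \frac{L_w(m)-L_1(m)}{m}=\Delta_w'(m)+Q_w(m)\ }\tag{2}$$
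where $Q_w(m)=\int_0^1t\,\langle\phi,J(mw_t)\phi\rangle\,dt$. Moreover:

(a) If the learner is balanced, then $\Delta_w(0)=\Delta_w(\infty)=0$.

(b) If it is monotone, then $\int_0^\infty|Q_w|\,dm\le H\cdot\mathrm{KL}(p\,\|\,wp)$.

(c) If it is definite, then $Q_w\ge0$.

*Proof.* By the symmetry of $J$,
$$\partial_t\langle w_t,h(uw_t)\rangle=\langle\phi,h(uw_t)\rangle-u\langle\phi,J(uw_t)w_t\rangle=\partial_u\big[u\langle\phi,h(uw_t)\rangle\big].$$
Integrating over $t\in[0,1]$ and $u\in[0,m]$ gives
$$\Delta_w(m)=\int_0^1\langle\phi,h(mw_t)\rangle\,dt.\tag{3}$$
Since $1=w_t-t\phi$,
$$\frac{L_w(m)-L_1(m)}m=-\int_0^1\langle1,J(mw_t)\phi\rangle\,dt=-\int_0^1\langle\phi,J(mw_t)w_t\rangle\,dt+Q_w(m).$$
By (3), the first term on the right is $\Delta_w'(m)$. This proves (2). Part (a) follows from (3), $\langle\phi\rangle=0$ and dominated convergence. Part (c) is immediate.

For (b), use
$$2|\phi(x)\phi(x')|\le\phi(x)^2\frac{w_t(x')}{w_t(x)}+\phi(x')^2\frac{w_t(x)}{w_t(x')}.$$
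As $J$ is nonnegative and symmetric, $|\langle\phi,J\phi\rangle|\le\langle\phi^2/w_t,Jw_t\rangle$. The function $J(mw_t)w_t=-\partial_mh(mw_t)$ has integral at most $H$ over $m$. Hence
$$\int_0^\infty|\langle\phi,J(mw_t)\phi\rangle|\,dm\le H\langle\phi^2/w_t\rangle.\tag{4}$$
Finally, $\int_0^1t\phi^2/w_t\,dt=\phi-\log w$, whose mean is $\mathrm{KL}(p\,\|\,wp)$. ∎

For balanced monotone learners we obtain a conservation law:
$$\left|\int_0^\infty\big(L_w(m)-L_1(m)\big)\frac{dm}m\right|\le H\cdot\mathrm{KL}(p\,\|\,wp).\tag{5}$$
A bias of size $\varepsilon$ can produce gains and losses of order $\varepsilon$, but on a logarithmic budget axis they cancel up to $O(\varepsilon^2)$.

The bound is sharp. For a finite pool with independent uniform labels, $h(x;\lambda)=He^{-\lambda(x)p(x)}$, and Frullani's integral gives equality in (5).

**Corollary 1 (Threshold test).** For a reciprocal learner and a bounded $\phi$ with $\langle\phi\rangle=0$,
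$$\frac{d}{d\varepsilon}L_{1+\varepsilon\phi}(m)\Big|_{\varepsilon=0}=m\,\frac{d}{dm}\langle\phi,h_m\rangle.\tag{6}$$

*Proof.* The left side is $-m\langle1,J\phi\rangle$ and the right side is $-m\langle\phi,J1\rangle$. ∎

**Locating the transition.** Partition $X$ into an easy region $R_1$ and a hard region $R_2$, and take $\phi=1_{R_1}/p(R_1)-1_{R_2}/p(R_2)$. Then $-\langle\phi,h_m\rangle$ is the mean loss on $R_2$ minus the mean loss on $R_1$, under random sampling. A small bias toward $R_1$ helps while this gap grows and hurts while it shrinks. If the gap has a single peak, the transition is at that peak. For independent regions, (6) is the test in Thm. 1 of Hacohen et al. (2022).

We may also bias toward whichever examples are hard at the given budget, taking $\phi=h_m-L_1(m)$. The right side of (6) becomes $\frac m2V'(m)$, where $V(m)=\mathrm{Var}_p(h_m)$. So this bias hurts while the losses of different examples spread apart, and helps while they draw together. In a balanced problem, $V$ starts and ends at zero.

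### 2.3 The Phase Transition

#### 2.3.1 Opposite Biases Win on Opposite Sides

Fix a budget $M>0$, and define the *difficulty* of an example by
$$s(x)=\frac1M\int_M^{2M}h_m(x)\,dm .$$
Let $\omega(m)$ equal $1$ on $[0,M]$, decrease linearly to $0$ on $[M,2M]$, and vanish afterward. Thus $\omega$ selects the low budgets and $1-\omega$ the high ones.

**Theorem 2 (Phase transition at finite bias).** Consider a balanced monotone learner, for instance any balanced Bayesian classifier. Let $M>0$, $|\varepsilon|\le\frac14$, and
$$w=1+\varepsilon\,\frac{s-\langle s\rangle}{H},\qquad v=\frac{\mathrm{Var}_p(s)}H .$$
Then
$$\left|\int_0^\infty\omega\,(L_w-L_1)\frac{dm}m-\varepsilon v\right|\le2\varepsilon^2v,$$
$$\left|\int_0^\infty(1-\omega)(L_w-L_1)\frac{dm}m+\varepsilon v\right|\le2\varepsilon^2v .$$

The proof is in App. B.1. If $v>0$ and $\varepsilon\ne0$, both signs are determined. Favoring easy examples ($\varepsilon<0$) wins by at least $|\varepsilon|v/2$ over the low budgets, and loses by at least $|\varepsilon|v/2$ over the high budgets. Favoring hard examples does the reverse. No rate of decay is assumed, so learning curves that follow power laws are included.

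**Difficulty and typicality.** For a balanced Bayesian classifier,
$$h_m(x)=H-m\,\tau(x)+o(m)\quad(m\to0),\qquad \tau(x)=\int I(Y_x;Y_{x'})\,dp(x').$$
If the mutual information between two labels is a decreasing function of the distance between their inputs, $\tau$ is a kernel-smoothed density. For small $M$, the easy examples are then the typical ones.

#### 2.3.2 When Opposite Biases Are Necessary

For definite learners there is a converse, for biases of any strength.

**Theorem 3 (No fixed bias wins on both sides).** For a balanced definite learner, every fixed strategy $w$ and every $M>0$ satisfy
$$\int_0^M(L_w-L_1)\frac{dm}m\ge\Delta_w(M),\qquad\int_M^\infty(L_w-L_1)\frac{dm}m\ge-\Delta_w(M).$$
In particular, if $L_w(m)<L_1(m)$ at some budget, then $L_w(m')>L_1(m')$ at another.

*Proof.* Integrate (2) and use parts (a) and (c) of Thm. 1. Adding the two inequalities shows that the continuous function $(L_w-L_1)/m$ has a nonnegative integral. ∎

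To beat random sampling on average below $M$, a fixed strategy must have negative surplus at $M$. To beat it above $M$, it must have positive surplus. Random sampling minimizes the area over the whole logarithmic axis.

**Example: definiteness cannot be dropped.** Let $\theta$ be a uniform $2\times2$ matrix over $\mathbb F_2$. There are six equally likely inputs. For each nonzero $u\in\mathbb F_2^2$, a *row* input has label $u^\top\theta$ and a *column* input has label $\theta u$. This is a balanced problem with four classes. Give rows weight $1+\varepsilon$ and columns weight $1-\varepsilon$. In App. B.4 we compute
$$L_w(m)=(\log2)\,e^{-m}\big[6e^{m/3}+1-5e^{m/6}\cosh(\varepsilon m/6)\big].\tag{7}$$
Every bias with $0<|\varepsilon|<1$ beats random sampling at every positive budget. This is consistent with Thm. 2, because all six examples are equally difficult under random sampling.

### 2.4 Common Learning Models

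**Proposition 1.** The following learners are reciprocal, with the properties indicated.

(A) Every Bayesian classifier, with loss (1), is monotone.

(B) Gaussian process regression is monotone and definite. Here the covariance kernel is bounded, labels have independent Gaussian noise of variance $\nu>0$, and the loss is (1) with differential entropy.

(C) Bayesian regression in white noise is monotone and definite. Here $X$ is finite, $\theta\in\mathbb R^X$ is any bounded random vector, and the learner observes $\sqrt{\lambda(x)p(x)}\,\theta_x+N_x$ for independent standard Gaussians $N_x$. The loss is the expected squared error of the posterior mean.

(D) The annealed Gibbs learner is definite. Here $\ell_\theta(x)\ge0$ is any bounded loss, such as the 0–1 loss against a fixed target. The learner draws $\theta$ with density proportional to $e^{-\langle\lambda,\ell_\theta\rangle}$ relative to any prior.

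(E) The mixture of independent learners of Hacohen et al. (2022) is monotone and definite.

The proof is in App. B.3. Models (A) and (B) include the randomness of the training inputs exactly. Models (C) and (D) are standard idealizations that average it out.

## 3. Strong and Adaptive Biases

We now compare learning curves at a single budget. Throughout this section the learner is a Bayesian classifier, which need not be balanced.

### 3.1 Framework and Definitions

An *adaptive strategy* with budget $m$ makes queries at the times of a unit-rate Poisson process on $[0,m]$. A query at time $t$ is drawn from $w^{(t)}p$, where $\langle w^{(t)}\rangle=1$. The weight $w^{(t)}$ may depend on all earlier queries and labels, so it can express both uncertainty and diversity.

Let $L(m)$ be the strategy's expected excess log loss, and $\mathrm{Err}(m)$ the expected 0–1 error of its Bayes prediction. The subscript $1$ again denotes random sampling.

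### 3.2 Biased Sampling Rescales the Budget

The next theorem says that only the weights of the examples currently being learned matter. Examples that are already mastered, or are not yet predictable, contribute almost nothing.

**Theorem 4 (Rescaling law).** Fix a set $C\subseteq X$ and numbers $0\le\alpha\le w_-\le w_+\le\beta$ with $w_->0$. Suppose that an adaptive strategy always satisfies $\alpha\le w^{(t)}\le\beta$ on $X$ and $w_-\le w^{(t)}\le w_+$ on $C$. For a budget $m>0$ and $\gamma\in(0,\frac12]$, put
$$\zeta=\int_{X\setminus C}\big(h_{\alpha m/2}-h_{2\beta m}\big)\,dp,\qquad\kappa=\frac{2\beta\zeta}{\gamma w_+}.$$
Then, for every prior and data distribution,
$$L_1\big((1+\gamma)w_+m\big)-\kappa\ \le\ L(m)\ \le\ L_1\big((1-\gamma)w_-m\big)+\kappa,$$
$$\mathrm{Err}_1\big((1+\gamma)w_+m\big)-\sqrt{\kappa/2}\ \le\ \mathrm{Err}(m)\ \le\ \mathrm{Err}_1\big((1-\gamma)w_-m\big)+\sqrt{\kappa/2}.$$

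The proof is in App. B.2. The quantity $\zeta$ is the progress that random sampling makes outside $C$ at budgets comparable to $m$. Thus the bounds require only the behavior of random sampling.

**Corollary 2 (The mixture model without independence).** Partition $X$ into $R_1,R_2$. Suppose that at some budget $M$, random sampling has nearly learned $R_1$ and has barely started on $R_2$:
$$\int_{R_1}h_M\,dp\le\eta,\qquad\int_{R_2}(h_0-h_M)\,dp\le\eta .$$
Let a fixed strategy give weight $c_i>0$ to $R_i$, and let $\rho=\max(c_1/c_2,c_2/c_1)$. For every $\gamma\in(0,\frac12]$,
$$\mathrm{Err}_1\big((1+\gamma)c_im\big)-\sqrt{\rho\eta/\gamma}\ \le\ \mathrm{Err}(m)\ \le\ \mathrm{Err}_1\big((1-\gamma)c_im\big)+\sqrt{\rho\eta/\gamma}.$$
This holds with $i=1$ whenever $m\le M/(2\max_j c_j)$, and with $i=2$ whenever $m\ge2M/\min_j c_j$.

*Proof.* Apply Thm. 4 with $C=R_i$, $w_\pm=c_i$, $\alpha=\min_j c_j$ and $\beta=\max_j c_j$. In both ranges, monotonicity gives $\zeta\le\eta$. Hence $\kappa\le2\rho\eta/\gamma$. ∎

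For small $\eta$, one biased label is therefore worth about $c_1$ random labels at low budgets and $c_2$ at high budgets. Since $p(R_1)c_1+p(R_2)c_2=1$, a saving in one regime forces a cost in the other. This holds however the prior couples the two regions.

### 3.3 Unrestricted Sequential Strategies

A weaker form of conservation holds with no bounds on the weights. Let $X$ be finite, let $p$ have full support, and let the labels be determined by $\theta$. Consider any sequential strategy after exactly $n$ queries. Let $L^n$ be its expected log loss and $U^n$ the expected posterior entropy of its next query. Let $L^n_1$ be the loss of random sampling.

**Proposition 2.** In this setting,
$$\sum_{n\ge0}(L^n-L_1^n)=\sum_{n\ge0}(L^n-U^n),$$
where both sides may be $+\infty$.

*Proof.* Let $Y$ be the vector of all labels. By the chain rule, $\sum_nU^n$ is the limiting mutual information between $Y$ and the history. It is at most $\mathsf H(Y)$, and equals $\mathsf H(Y)$ if $L^n\to0$. For random sampling $U^n=L_1^n\to0$, so $\sum_nL^n_1=\mathsf H(Y)$. This proves the identity when $L^n\to0$. Otherwise $L^n$ decreases to a positive limit, and both sides are infinite. ∎

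Maximum-entropy sampling has $U^n\ge L^n$, so it repays any cold-start deficit at later budgets. A strategy whose queries are, in total, less uncertain than its test points must fall behind random sampling at some budget.

## 4. Summary and Discussion

For Bayesian learners, the reversal between easy and hard examples follows from reciprocity. It needs neither independent regions nor a special form of the learning curve. It also does not need poor estimates of difficulty, since the score in Thm. 2 is exact. This agrees with the experiment of Hacohen et al. (2022) in which uncertainty supplied by an oracle still caused a cold start.

The results have the following limits.

- They do not cover networks trained by gradient descent. Except in models (D) and (E), the target is drawn from the learner's prior.
- Thms. 2 and 3 concern averages over budgets, and do not assert that the curves cross only once.
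- For Bayesian classifiers, the statements about accuracy are informative only when $\zeta$ or $\eta$ is small.
- We do not claim that sampling by the learner's own current uncertainty always has a cold start.

Equation (6) suggests a test for deep networks. To the extent that a network is reciprocal, a mild preference for typical examples should stop helping where the loss gap between atypical and typical examples peaks.

# Appendix

## A. Related Work

### A.1 Selection That Depends on the Budget

Hacohen and Weinshall (2023) develop the mixture analysis into a method for choosing among strategies. Bae et al. (2025) interpolate between coverage and uncertainty. Machnio et al. (2026) explain the regimes by changes in the dominant term of a decomposition of the generalization error. Our results compare the learning curves themselves.

Sorscher et al. (2022) found the reversal between easy and hard examples in a replica analysis of the perceptron. Tifrea et al. (2023), Kolossov et al. (2024) and Cui et al. (2026) analyze selection in linear or parametric models. Covert et al. (2024) observe that the values of individual examples decay at different rates with the sample size. Medvedev et al. (2025) show that mismatched training proportions often help at a given sample size. Thm. 3 shows that, for balanced definite learners, such a gain is paid for at other sample sizes.

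### A.2 Information Identities

The symmetry behind Def. 1 is Bayes' rule. Mindermann et al. (2022) and Bickford Smith et al. (2023) use it to construct selection scores. The identity between cumulative log loss and information appears in Haussler et al. (1994), and Prop. 2 is a direct application of it. Equation (5) is similar in spirit to the area theorem of coding theory (Ashikhmin et al., 2004). The averaging over budgets in App. B.2 resembles the perturbation argument of Montanari (2008).

Definiteness corresponds to concavity of information in the sampling intensities. Payaró and Palomar (2009) proved this for Gaussian channels, and Kireeva and Mourrat (2024) showed that it can fail for other channels. Model (D) is the annealed model studied by Seung et al. (1992).

## B. Lemmas and Proofs

### B.1 Phase Transition at Finite Bias

*Proof of Theorem 2.* Put $\phi=w-1$. Since $0\le s\le H$, we have $|\phi|\le\frac14$ and $w_t\ge\frac34$. Also $\langle\phi,s\rangle=\varepsilon v$ and $H\langle\phi^2\rangle=\varepsilon^2v$. By (4), for every $t\in[0,1]$,
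$$\int_0^\infty|\langle\phi,J(mw_t)\phi\rangle|\,dm\le\chi:=\tfrac43\varepsilon^2v.\tag{8}$$
In particular, $\int_0^\infty|Q_w|\,dm\le\chi/2$.

Let $\bar\Delta=\frac1M\int_M^{2M}\Delta_w\,dm$. Integration by parts and Thm. 1(a) give
$$\int_0^\infty\omega\,\Delta_w'\,dm=\bar\Delta,\qquad\int_0^\infty(1-\omega)\,\Delta_w'\,dm=-\bar\Delta .$$
By (2), the two integrals in the theorem lie within $\chi/2$ of $\bar\Delta$ and $-\bar\Delta$, respectively.

It remains to estimate $\bar\Delta$. By Def. 1,
$$\langle\phi,h(mw_t)\rangle-\langle\phi,h_m\rangle=-m\int_0^t\langle\phi,J(mw_u)\phi\rangle\,du .$$
Average this over $m\in[M,2M]$. Since $m/M\le2$, (8) bounds the absolute value of the average by $2t\chi$. Integrating over $t$ and using (3) gives $|\bar\Delta-\langle\phi,s\rangle|\le\chi$. The total error in each estimate is at most $\frac32\chi=2\varepsilon^2v$. ∎

### B.2 The Rescaling Law

Write $\mathcal L(\lambda)$ and $\mathcal E(\lambda)$ for the excess log loss and the 0–1 error at a deterministic intensity $\lambda$. Both are nonincreasing in $\lambda$, because more data cannot increase a Bayes risk.

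**Lemma 1.** If an adaptive strategy always satisfies $\lambda_-\le mw^{(t)}\le\lambda_+$ for deterministic intensities $\lambda_\pm$, then
$$\mathcal L(\lambda_+)\le L(m)\le\mathcal L(\lambda_-),\qquad\mathcal E(\lambda_+)\le\mathrm{Err}(m)\le\mathcal E(\lambda_-).$$

*Proof.* Take a Poisson process of triples $(t,x,u)$, with intensity $dt\,dp\,du$, on the set $0\le t\le m$, $0\le u\le\lambda_+(x)/m$. Label its points independently given $\theta$. Realize the strategy by querying, in time order, the points with $u\le w^{(t)}(x)$.

The record of queries is a function of the whole labeled process and the strategy's own independent randomness. Once the coordinates $u$ are included, this record also determines the labeled points with $u\le\lambda_-(x)/m$. These coordinates add no information about $\theta$: given the past and $x$, each is uniform on $[0,w^{(t)}(x)]$.

The whole process and this subprocess are Poisson samples of intensities $\lambda_+$ and $\lambda_-$, with uninformative marks. Monotonicity of Bayes risk under added information gives the claim. ∎

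**Lemma 2.** If $\lambda\le\lambda'$, then $\mathcal E(\lambda)-\mathcal E(\lambda')\le\sqrt{(\mathcal L(\lambda)-\mathcal L(\lambda'))/2}$.

*Proof.* Couple the samples so that the second contains the first. Let $P,P'$ be their predictive distributions at a test input. Then $\mathcal L(\lambda)-\mathcal L(\lambda')=\mathbb E\,\mathrm{KL}(P'\|P)$, and
$$\mathcal E(\lambda)-\mathcal E(\lambda')=\mathbb E\big[\max_yP'(y)-\max_yP(y)\big]\le\mathbb E\,\mathrm{TV}(P',P).$$
Apply the inequalities of Pinsker and Jensen. ∎

Let $\lambda_{a,b}$ equal $a$ on $C$ and $b$ outside $C$.

**Lemma 3.** Let $a_1<a_2$ and $b_1\le b_2$ all lie in $[\alpha m/2,2\beta m]$. Then some $a\in[a_1,a_2]$ satisfies
$$\mathcal L(\lambda_{a,b_1})-\mathcal L(\lambda_{a,b_2})\le\zeta\Big(1+\frac{b_2-b_1}{a_2-a_1}\Big).$$

*Proof.* Put $e_1(a,b)=\langle1_C,h(\lambda_{a,b})\rangle$ and $e_2(a,b)=\langle1_{X\setminus C},h(\lambda_{a,b})\rangle$, so that $\mathcal L=e_1+e_2$. By monotonicity, $e_2$ varies by at most $\zeta$ on the square $[\alpha m/2,2\beta m]^2$.

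Reciprocity gives $\partial_be_1=\partial_ae_2$. Integrating over the rectangle,
$$\int_{a_1}^{a_2}\big[e_1(a,b_1)-e_1(a,b_2)\big]da=\int_{b_1}^{b_2}\big[e_2(a_1,b)-e_2(a_2,b)\big]db\le\zeta(b_2-b_1).$$
Choose $a$ at which the first integrand is at most its average, and add $e_2(a,b_1)-e_2(a,b_2)\le\zeta$. ∎

*Proof of Theorem 4.* For the upper bound, apply Lemma 3 with
$$[a_1,a_2]=[(1-\gamma)w_-m,\ w_-m],\qquad[b_1,b_2]=[\alpha m,\ w_-m].$$
Its bound is at most $\zeta(1+1/\gamma)\le\kappa$. For the resulting $a$, we have $\lambda_{a,b_1}\le mw^{(t)}$ and $\lambda_{a,b_2}\ge(1-\gamma)w_-m$. By Lemma 1,
$$L(m)\le\mathcal L(\lambda_{a,b_1})\le\mathcal L(\lambda_{a,b_2})+\kappa\le L_1\big((1-\gamma)w_-m\big)+\kappa .$$

For the lower bound, take
$$[a_1,a_2]=[w_+m,\ (1+\gamma)w_+m],\qquad[b_1,b_2]=[w_+m,\ \beta m].$$
The bound of Lemma 3 is at most $\zeta(1+\beta/(\gamma w_+))\le\kappa$. Now $mw^{(t)}\le\lambda_{a,b_2}$ and $\lambda_{a,b_1}\le(1+\gamma)w_+m$, so
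$$L(m)\ge\mathcal L(\lambda_{a,b_2})\ge\mathcal L(\lambda_{a,b_1})-\kappa\ge L_1\big((1+\gamma)w_+m\big)-\kappa .$$

For the 0–1 error, use the same two chains. By Lemma 2, the middle step in each costs at most $\sqrt{\kappa/2}$. ∎

### B.3 Reciprocity of the Models

*Proof of Proposition 1.* For a bounded function $G$ of a Poisson sample,
$$\mathbb E\,G(S)=e^{-\langle\lambda\rangle}\sum_{n\ge0}\frac1{n!}\int G(x_1,\dots,x_n)\prod_i\lambda(x_i)\,dp(x_i).$$
Termwise differentiation shows that its derivative in direction $\mu$ is
$$\int\mathbb E\big[G(S+x')-G(S)\big]\mu(x')\,dp(x').\tag{9}$$

**(A)** Apply (9) to $G(S)=I(\theta;Y_x\mid Y_S)$, the quantity inside (1). This gives
$$J(x,x';\lambda)=\mathbb E_S\,I(Y_x;Y_{x'}\mid Y_S),$$
where $Y_x,Y_{x'}$ are separate draws even if $x=x'$. This kernel is symmetric and takes values in $[0,\log k]$. It is continuous in $\lambda$ because the law of $S$ is continuous in total variation.

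**(B)** The same formula holds, and all the information terms are bounded because the kernel is bounded and $\nu>0$. Let $K_S$ be the posterior covariance, and put
$$r(x,x')=\frac{K_S(x,x')}{\sqrt{(K_S(x,x)+\nu)(K_S(x',x')+\nu)}} .$$
This kernel is positive semidefinite, and
$$I(Y_x;Y_{x'}\mid Y_S)=-\tfrac12\log\big(1-r(x,x')^2\big)=\sum_{j\ge1}\frac{r(x,x')^{2j}}{2j}.$$
By the Schur product theorem, every term is positive semidefinite. Hence so is $J$.

**(C)** We use the following formula of Payaró and Palomar (2009). If $\theta$ is a bounded random vector and $Z_i=\sqrt{s_i}\,\theta_i+N_i$, then
$$\partial_{s_j}\mathbb E\,\mathrm{Var}(\theta_i\mid Z)=-\mathbb E\big[\mathrm{Cov}(\theta_i,\theta_j\mid Z)^2\big].$$
Thus $J$ is the expected entrywise square of the posterior covariance. It is symmetric, nonnegative and positive semidefinite.

**(D)** Differentiating the Gibbs average gives $J(x,x';\lambda)=\mathrm{Cov}(\ell_\theta(x),\ell_\theta(x'))$ under the Gibbs distribution. This is a covariance kernel.

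**(E)** Take $X=\{1,2\}$ and $h(i;\lambda)=E_i(p(i)\lambda(i))$, where $E_i$ is the decreasing error score of region $i$. Then $J$ is diagonal, with entries $-E_i'\ge0$. ∎

### B.4 The Six-Point Example

Suppose that the observed rows and columns span subspaces of dimensions $i$ and $j$. The undetermined part of $\theta$ then has $(2-i)(2-j)$ bits. So a row outside the observed row span has $2-j$ bits of conditional entropy, and a row inside it has none.

Let $a=(1+\varepsilon)m/2$ and $b=(1-\varepsilon)m/2$ be the expected numbers of row and column queries. A given row lies outside the span if it is unobserved and at most one other row is observed. This has probability $2e^{-2a/3}-e^{-a}$. Independently, $\mathbb E(2-j)=3e^{-2b/3}-e^{-b}$.

The expected loss of a row, in bits, is therefore
$$e^{-m}(2e^{a/3}-1)(3e^{b/3}-1).$$
For a column, exchange $a$ and $b$. Averaging the two expressions gives (7). ∎
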